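\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ran}{\operatorname{range}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{What Proxy Convexity Can Learn:\\ Exponential Separations from Convexity\\ and from the Proxy PL Inequality}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frei and Gu gave two conditions under which gradient descent learns with a non-convex loss: proxy convexity and the proxy Polyak--\L ojasiewicz (PL) inequality. We ask whether the two conditions cover the same learning problems when the parameterization, the loss and the classifier may all be chosen freely. They do not. We construct a noiseless classification problem on $d$-bit inputs that is learnable in polynomial time and has a proxy PL loss with polynomial constants. Yet every proxy convex loss that certifies error $0.49$ has Lipschitz constant times comparator norm at least $2^{\Omega(\sqrt d)}$. The bound holds for any number of parameters and also covers star-convex and quasar-convex risks. It does not follow from the limitations of convex losses: a simpler version of the problem has an explicit proxy convex loss with polynomial constants, while every convex loss needs $2^{\Omega(d)}$. Thus convexity, proxy convexity and the proxy PL inequality form a hierarchy with two exponential gaps.
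\end{abstract}

\section{Introduction}
Many guarantees for gradient descent (GD) on neural networks rest on one of two arguments. The first shows that the negative gradient points toward a fixed good parameter. The second shows that the gradient is large wherever the predictor is bad. Frei and Gu~\cite{FG21} formalized both. An objective $F$ is \emph{$(g,h)$-proxy convex} if
\[ \ip{\nabla F(w)}{w-v}\ge g(w)-h(v)\quad\text{for all } w,v, \]
and it satisfies a \emph{proxy PL inequality} if $\|\nabla F(w)\|^\alpha\ge\frac\mu2(g(w)-\xi)$ for all $w$. In both cases GD makes the proxy $g$ small.

A particular objective may satisfy the second condition and fail the first merely because it is written in awkward coordinates. We ask whether there is a difference that no redesign can remove.
\begin{quote}
\emph{If a learning problem has a loss with a proxy PL inequality, must it have some proxy convex loss? If it has a proxy convex loss, must it have some convex one?}
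\end{quote}

A \emph{learning problem} is a family of distributions $D$ on a finite set $Z=X\times\{\pm1\}$. A \emph{model} consists of continuously differentiable losses $f(\cdot\,;z):\R^p\to\R$ for $z\in Z$ and an arbitrary classifier $H_w:X\to\{\pm1\}$ for each $w\in\R^p$. The model may depend on the family but not on $D$. We write $F_D(w)=\E_{z\sim D}f(w;z)$, and $\err_D(w)$ for the classification error of $H_w$.

\begin{definition}[Proxy convex and convex models]
Let $\xi\in[0,\frac12]$ and suppose $\|\nabla f(w;z)\|\le L$ for all $w,z$. The model is \emph{$(L,R,\xi)$-proxy convex} if each $D$ in the family has a comparator $v_D$ with $\|v_D\|\le R$ and
\begin{equation}\label{eq:pc}
\ip{\nabla F_D(w)}{w-v_D}\ge\err_D(w)-\xi\quad\text{for all }w.
\end{equation}
It is \emph{$(L,R,\xi)$-convex} if, more strongly, each $f(\cdot\,;z)$ is convex and $F_D(w)-F_D(v_D)\ge\err_D(w)-\xi$ for all $w$.
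\end{definition}

\begin{definition}[Proxy PL model]
A model is \emph{proxy PL with constant $M$} if each $f(\cdot\,;z)$ is non-negative, has $M$-Lipschitz gradient and satisfies $f(0;z)\le M$, and if $\|\nabla F_D(w)\|\ge\err_D(w)/M$ for all $w$ and all $D$ in the family.
\end{definition}

By~\cite[Theorems 4.1 and 3.1]{FG21}, GD from the origin reaches error $\xi+\varepsilon$ within $O(L^2R^2/\varepsilon^2)$ steps for a proxy convex model, and error $\varepsilon$ within $O(M^4/\varepsilon^2)$ steps for a proxy PL model. So $LR$ and $M$ measure the cost of the two guarantees. We answer both questions in the negative, for noiseless problems on $d$-bit inputs.
\begin{enumerate}
\item There is a problem with a proxy PL model with $p,M\le\poly(d)$, for which every proxy convex model with $\xi\le0.49$ has $LR\ge2^{\Omega(\sqrt d)}$. This lower bound is our main result.
\item There is a problem with an efficiently computable proxy convex model with $p,L,R\le\poly(d)$ and arbitrarily small $\xi$, for which every convex model with $\xi\le 0.49$ has $LR\ge2^{\Omega(d)}$.
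\end{enumerate}

\paragraph{Notation.}
Norms are Euclidean, $[r]=\{1,\dots,r\}$, and $O(\cdot)$ hides absolute constants. Inner products of vectors over $\F$ are taken modulo two. For $\beta\in\F^n$ we write $\beta[t]$ for its $t$-th bit, and we set $\beta[0]=0$.

\section{Proxy Convex Models in Relation to Other Frameworks}
Inequality~\eqref{eq:pc} is what a proof by proxy convexity has to supply. If $F_D$ is $(g,h)$-proxy convex with $g\ge\err_D$ and $h(v_D)\le\xi$, then~\eqref{eq:pc} holds. Conversely,~\eqref{eq:pc} gives $(\err_D,h)$-proxy convexity with $h(v)=\xi+L\|v-v_D\|$. The proxies and the comparator may depend on $D$ in any way, and no inequality is required for individual examples.

The definition also covers arguments made on a sample. Suppose~\eqref{eq:pc} holds for the empirical distribution of an i.i.d.\ sample $S$, with comparator $v_S$ and slack $\xi_S$. Since $\E\|\nabla F_S(w)-\nabla F_D(w)\|\le L/\sqrt{|S|}$, taking expectations gives~\eqref{eq:pc} for $D$, with comparator $\E v_S$ and slack $\E\xi_S+LR/\sqrt{|S|}$.

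A risk is $\gamma$-quasar-convex about a minimizer $v_D$ if $\ip{\nabla F_D(w)}{w-v_D}\ge\gamma(F_D(w)-F_D(v_D))$, and star-convex if $\gamma=1$~\cite{HSS20}. If its excess risk bounds $\err_D-\xi$, then $f/\gamma$ satisfies~\eqref{eq:pc}. Our lower bound therefore applies to these conditions, with $LR/\gamma$ in place of $LR$.

Proxy convexity always yields a proxy PL inequality after weight decay. Put $\tilde F=F_D+\frac\lambda2\|w\|^2$. By~\eqref{eq:pc},
\[ \frac{\|\nabla\tilde F(w)\|^2}{2\lambda}\ge\ip{\nabla\tilde F(w)}{w-v_D}-\frac\lambda2\|w-v_D\|^2\ge\err_D(w)-\xi-\frac{\lambda R^2}2. \]
The three notions are thus ordered, and the question is whether the order is strict.

Existing lower bound techniques do not decide this. Bounds for kernel methods~\cite{BES02,KMS20,DM20,Bar26} use linearity of the predictor. The closest work is that of Chornomaz, Moran and Waknine~\cite{CMW24}. Like us, they allow an arbitrary loss and an arbitrary map from parameters to classifiers, but their losses are convex and their bounds concern the dimension. Statistical query (SQ) lower bounds~\cite{Kea98,FGV17} need no convexity, but they exclude proxy PL models along with proxy convex ones. To our knowledge, no earlier result excludes all proxy convex models for a problem that GD can learn.

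\section{Proxy PL Models Learn More than Proxy Convex Models}
\subsection{Main Result}
The problem $\mathcal S_k$, defined in Section~\ref{sec:problem}, has inputs of $d=\Theta(k^2)$ bits. All proofs are in Section~\ref{sec:proofs}.

\begin{theorem}\label{thm:main}
For all sufficiently large $k$, the following hold.

(a) $\mathcal S_k$ has a proxy PL model with $p,M\le\poly(k)$.

(b) Every $(L,R,\xi)$-proxy convex model for $\mathcal S_k$, in any dimension, satisfies
\[ \tfrac12-\xi\le2^{-k}(1+LR). \]
\end{theorem}

Part (b) says that a proxy convex model of polynomial cost can certify only an exponentially small advantage over guessing. Its proof uses the hypotheses only on the ball $\|w\|\le R$.

\subsection{Parity Chains}\label{sec:problem}
Set
\[ N=3k^2,\qquad r=N+k,\qquad n=6N,\qquad \tau=\frac1{3N+1},\qquad \tau_0=\frac{\tau}{r(n+1)}. \]
A \emph{link} is a pair $(\alpha,\beta)\in\F^n\times\F^n$. For a set $\cL$ of links and $t\in\{0,\dots,n\}$, let $\nu_t(\cL)$ be the uniform distribution on
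\[ \{x\in\F^n:\ \ip x\alpha=\beta[t]\text{ for all }(\alpha,\beta)\in\cL\}, \]
or on $\F^n$ if this set is empty. It depends only on the span of $\cL$.

A \emph{chain distribution} is specified by keys $\theta_0,\dots,\theta_r\in\F^n$ and by a set of \emph{weak links} and a set of \emph{strong links} at each level $l\in[r]$. The key $\theta_0\ne0$ is fixed and public. An input $(l,t,x,x')$ and its label $y$ are drawn as follows.
\begin{itemize}
\item The index $(l,t)$ is uniform on $[r]\times\{0,\dots,n\}$.
\item With probability $\tau$, draw $x$ from $\nu_t(\text{weak links at level }l)$. Otherwise draw it from $\nu_t(\text{strong links at level }l)$ if $t\ge1$, and uniformly if $t=0$.
\item The vector $x'\in\F^n$ is uniform and independent, and $y=(-1)^{\ip{x'}{\theta_r}}$.
\end{itemize}

In the \emph{plain chain problem} $\mathcal C_k$, the keys $\theta_1,\dots,\theta_r$ are arbitrary nonzero vectors. The only weak link at level $l$ is $(\theta_{l-1},\theta_l)$, and there are no strong links.

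In the \emph{problem with side chains} $\mathcal S_k$, a distribution is specified by matrices $P_0,\dots,P_r\in\F^{n\times5N}$ and $C_1,\dots,C_r\in\F^{5N\times3N}$. The keys are $\theta_l=P_le$, where $e$ is the first basis vector. The weak links at level $l$ are $(P_{l-1}c,P_lc)$ for all $c\in\F^{5N}$. The strong links are those with $c\in\ran C_l$. The family consists of all \emph{valid} choices, meaning that every $P_l$ is injective and $e\notin\ran C_l$ for every $l$.

In both problems $\theta_{l-1}$ is outside the span of the first components of the strong links at level $l$. Hence
\begin{equation}\label{eq:bias}
\E_D\big[\mathbf 1\{\text{index}=(l,t)\}\,(-1)^{\ip x{\theta_{l-1}}}\big]=\tau_0(-1)^{\theta_l[t]}.
\end{equation}
So each key reveals the next, and $rn$ statistical queries of tolerance $\tau_0/2$ recover the target in polynomial time. By~\cite{AKM21}, mini-batch SGD on a suitably initialized network of polynomial size also learns both problems.

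\subsection{Why Side Chains Obstruct Proxy Convexity}
Informally, a loss must reward a parameter for following a weak link. The same link may be a strong link of another distribution, where it earns about $1/\tau$ times the reward while leading nowhere. Proxy convexity requires that moving straight to the comparator still be profitable. An earlier link must therefore carry a larger reward, and the rewards grow geometrically toward the start of the chain.

There are two difficulties. First, the comparator knows $D$ and could collect the rewards of the side chains itself. We prevent this by placing exponentially many side chains in a subspace, so that a bounded vector correlates with almost none of them. Second, the label is noiseless, so a loss can reward the correct final key very heavily at no risk. We neutralize this by testing~\eqref{eq:pc} at averages of exponentially many comparators.

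\section{Proxy Convex Models Learn More than Convex Models}
\subsection{Main Result}
\begin{theorem}\label{thm:second}
For all sufficiently large $k$, the following hold.

(a) For every $\xi\in(0,\frac12]$, the problem $\mathcal C_k$ has an $(L,R,\xi)$-proxy convex model with $p,L,R\le\poly(k)$. Its loss is efficiently computable and has $\poly(k)/\xi$-Lipschitz gradient.

(b) Every $(L,R,\xi)$-convex model for $\mathcal C_k$, in any dimension, satisfies $\frac12-\xi\le2^{-k^2}(1+LR)$.
\end{theorem}

\subsection{A Proxy Convex Loss Built from Product Units}\label{sec:product}
The model for part (a) has one weight $w_{l,t}$ for each $(l,t)\in[r]\times[n]$. Put $\eta=\xi/(3rn)$. Let $\sigma$ be the odd function whose derivative equals $1$ on $[0,1-\eta]$, equals $0$ on $[1+\eta,\infty)$, and is linear in between. Then $\sigma(1+\eta)=1$. Put $\psi(u)=|u-\sigma(u)|$, which is continuously differentiable. Define
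\[ \Pi_0=(-1)^{\ip x{\theta_0}},\qquad \Pi_l=\prod_{t\in[n]:\,x[t]=1}\sigma(w_{l,t})-\prod_{t\in[n]}\frac{1+\sigma(w_{l,t})}2 . \]
The loss on an example with index $(l,t)$ is
\begin{equation}\label{eq:productloss}
f(w;z)=\sum_{l',t'}\psi(w_{l',t'})-\frac{\Pi_{l-1}}{\tau_0}\cdot
\begin{cases}\sigma(w_{l,t}),&t\ge1,\\ n,&t=0.\end{cases}
\end{equation}
The classifier $H_w$ is the parity of $x'$ on the coordinates $\{t:w_{r,t}<0\}$.

\section{Proof of the Main Results}\label{sec:proofs}
Notation introduced in each subsection is local to it.

\subsection{Proof of Theorem~\ref{thm:main}(a)}
We fit a Gibbs distribution to the data and decode the keys from it by~\eqref{eq:bias}. Running a query algorithm on a fitted distribution is an idea from the multiplicative weights literature~\cite{HR10,Fel17}. The task here is to parameterize the fit so that it has no bad stationary points.

\paragraph{Construction.}
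Let $K=rn$, and consider the binary tree of depth $K$ whose paths guess the bits of $\theta_1,\dots,\theta_r$ in order. Suppose edge $j$ guesses $\theta_l[t]=c$, after the guess $\hat\theta_{l-1}$ for the previous key, where $\hat\theta_0=\theta_0$. Set
\[ q_j(z)=\mathbf 1\{\text{index}=(l,t)\}(-1)^{c+\ip x{\hat\theta_{l-1}}}. \]
Sibling edges have opposite functions, and $\E_Dq_j=\tau_0$ along the true path.

For weights $\lambda=(\lambda_j)$, let $G_\lambda(z)\propto\exp(\sum_j\lambda_jq_j(z))$ and $m_j(\lambda)=\E_{G_\lambda}q_j$. Fix a smooth function $\chi$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $0\le\chi'\le2$. Define gates
\[ \gamma_j(\lambda)=\prod_{i\text{ strictly above }j}\chi(2m_i(\lambda)/\tau_0). \]
A gate and all its derivatives vanish unless $m_i>0$ for every edge $i$ above it. So at most $2K$ gates are active at any $\lambda$. The partial derivatives of $m_j$ are covariances, bounded by $1$. Hence $\sum_j|\partial\gamma_j/\partial\lambda_i|\le8K^2/\tau_0$ for every $i$.

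Put $\delta=\tau_0^2/(64K^2)$ and $Q=C\sqrt{\log|Z|}/\delta$ for a large constant $C$. Let $\iota\le1/(4Q^2)$ be chosen below. Normalized random sign vectors give unit vectors $\varphi_j\in\R^p$, one for each edge, with $|\ip{\varphi_i}{\varphi_j}|\le\iota$ for $i\ne j$ and $p=O(K/\iota^2)$. For $w\in\R^p$ define
\[ b=\sqrt{1+\|w\|^2/Q^2},\quad \omega=w/b,\quad u_j=\ip{\varphi_j}\omega,\quad u_j^\pm=\max(\pm u_j-1,0),\quad\lambda_j=(u_j^+)^2. \]
With $\psi(u)=1/(1+e^u)$, the loss is $f(w;z)=\Gamma(u;z)+\|w\|^2/(2Q)$, where
\[ \Gamma(u;z)=-\log G_\lambda(z)+\frac{\tau_0}4\sum_j\lambda_j+\sum_j(u_j^-)^2+\delta\sum_j\gamma_j(\lambda)\psi(u_j). \]
The classifier follows edges with $m_j\ge0$ to a leaf, breaking ties arbitrarily, and uses the parity guessed there.

\paragraph{Regularity.}
Clearly $f\ge0$ and $f(0;z)\le\log|Z|+1$. Let $I=\{j:|u_j|\ge1\}$. Since $\|\omega\|\le Q$, a bound on the Gram matrix gives $|I|\le\sum_{j\in I}u_j^2\le(1+\iota|I|)Q^2$. Therefore $|I|\le\sum_{j\in I}u_j^2\le2Q^2$.

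The function $\Gamma$ is $C^1$ and piecewise smooth. Its gradient and Hessian in $u$ involve only the coordinates in $I$ and those of active gates, and their entries are at most $\poly(k)$. So the sum of the absolute values of all these entries is at most some $M_0=\poly(k)$, independent of $\iota$. It follows that $\nabla f$ is $\poly(k)$-Lipschitz.

\paragraph{Stationary points.}
Suppose $\|\nabla F_D(w)\|\le\iota$. We show that $\err_D(w)=0$, which proves (a). Write $\Gamma_j=\E_D\,\partial\Gamma/\partial u_j$. Then
\[ \nabla F_D(w)=J\sum_j\Gamma_j\varphi_j+w/Q,\qquad J=b^{-1}(\mathrm{Id}-\omega\omega^\top/Q^2). \]
The matrix $J$ has eigenvalue $b^{-3}$ along $\omega$ and $b^{-1}$ on the orthogonal complement. Thus $\|w\|/Q\le M_0+1$ and $b\le M_0+2$. Multiplying by $J^{-1}$ gives $\|\sum_j\Gamma_j\varphi_j+\beta\omega\|\le b^3\iota$, where $\beta=b^4/Q$. Take inner products with $\varphi_j$ and with $\omega$. For a small enough $\iota=1/\poly(k)$ we obtain
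\begin{equation}\label{eq:kkt}
|\Gamma_j+\beta u_j|\le\zeta\ \text{ for all }j,\qquad \Big|\sum_ju_j\Gamma_j+\beta\|\omega\|^2\Big|\le\zeta,\qquad\zeta:=\frac1{2Q^2}.
\end{equation}
Let $\Delta_j=m_j-\E_Dq_j$. By the chain rule and the choice of $\delta$,
\[ \Gamma_j=2u_j^+\tilde\Delta_j-2u_j^-+\delta\gamma_j\psi'(u_j),\qquad \tilde\Delta_j\in[\Delta_j+\tau_0/8,\ \Delta_j+3\tau_0/8]. \]

We first show that $\beta$ is small. The function $\lambda\mapsto-\E_D\log G_\lambda$ is convex and non-negative, has gradient $(\Delta_j)$, and equals $\log|Z|$ at $0$. Hence $\sum_j\lambda_j\tilde\Delta_j\ge-\log|Z|$. Also $\delta\sum_j\gamma_j|u_j\psi'(u_j)|\le1$ and $\zeta\sum_ju_j^+\le1$. Multiplying the first inequality in~\eqref{eq:kkt} by $u_j^+$ and summing therefore gives
\[ \beta\sum_ju_ju_j^+\le2\log|Z|+2. \]
Since $|\tilde\Delta_j|\le3$, the second inequality gives $\beta\|\omega\|^2\le2+6\sum_ju_ju_j^+$. So $\beta^2\|\omega\|^2\le2\beta+12(\log|Z|+1)$. Either $b^2\le2$ and $\beta\le4/Q$, or $\|\omega\|^2\ge Q^2/2$. In both cases $\beta=O(\sqrt{\log|Z|}/Q)$, and so $\beta\le\delta/40$ when $C$ is large.

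Now suppose that $\gamma_j=1$ and $\Delta_j\le-\tau_0/2$. Then
\[ \Gamma_j+\beta u_j\le-\tau_0u_j^+/4-2u_j^-+\delta\psi'(u_j)+\beta u_j\le-\delta/20. \]
For $u_j\ge2$ the last step uses $u_j^+\ge u_j/2$. For $|u_j|\le2$ it uses $\psi'(u_j)\le-1/10$, and for $u_j\le-2$ it uses $u_j^-\ge1$. Since $\zeta<\delta/20$, this contradicts~\eqref{eq:kkt}.

So every edge of the true path with $\gamma_j=1$ has $m_j>\tau_0/2$, and the next edge then also has gate $1$. The first edge has gate $1$. By induction the classifier follows the true path. \qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}
Put $\kappa=LR$. Subtracting $f(0;z)$ from each loss, we may assume $|f|\le\kappa$ on the ball of radius $R$. Call a quantity \emph{negligible} if it is $O((1+\kappa)e^{-k})$. We use one elementary lemma twice.

\begin{lemma}\label{lem:two}
Let $Y,Y'$ be conditionally i.i.d.\ given $\Xi$, and suppose the law of $(Y,Y')$ is within total variation distance $\delta$ of $\nu\otimes\nu$. If $\phi$ is vector-valued and $\|\phi\|\le L$, then $\E\|\E[\phi(Y)\mid\Xi]-\E_\nu\phi\|^2\le8\delta L^2$.
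\end{lemma}
\begin{proof}
The left side equals $\E\ip{\phi(Y)-\E_\nu\phi}{\phi(Y')-\E_\nu\phi}$. The integrand is bounded by $4L^2$ and has mean zero under $\nu\otimes\nu$.
\end{proof}

Draw all the matrices $P_l$ and $C_l$ independently and uniformly, subject to $P_0e=\theta_0$. The resulting chain distribution $D$ is valid except with probability $O(r2^{-N})$. Set $v_D=0$ when it is invalid. For a key sequence $\theta=(\theta_1,\dots,\theta_r)$, let
\[ \bar v(\theta)=\E[v_D\mid\theta]. \]

\paragraph{Test points.}
For $B\subset[r]$, a \emph{$B$-frame} $T$ consists of vectors $a_l\in\F^n$ for $l\in[r]$, and $b^j_l\in\F^n$ for $j\in B$ and $j\le l\le r$. We put $a_0=\theta_0$. Each $s\in\{0,1\}^B$ selects a key sequence $\theta(s)$ by
\[ \theta_l(s)=a_l+\sum_{j\in B,\ j\le l}s_jb^j_l. \]
These sequences form a tree that branches at the levels in $B$. For $\pi\in[0,1]^B$, write $s\sim\pi$ for independent bits with means $\pi_j$. Define the test point and the base links by
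\[ W=\E_{s\sim\pi}\,\bar v(\theta(s)),\qquad \cB_l^B=\{(b^j_{l-1},b^j_l):j\in B,\ j<l\}. \]
The point $W$ depends on $T$ and $\pi$, is affine in each $\pi_j$, and has norm at most $R$.

Now fix $B$ with $|B|=N$, and let $i=\min B$. Fix also $l^*$, which is either $0$ or a level with $l^*>i$ and $l^*\notin B$. Given $T$ and $s$, let $\bar D_s$ be the chain distribution with keys $\theta(s)$ and the following links.
\begin{itemize}
\item The weak links at level $l$ are $\cB^B_l$ and one further link. This is $(a_{l-1},a_l+s_lb^l_l)$ if $l\in B$, and $(a_{l-1},a_l)$ otherwise. Modulo the span of $\cB^B_l$, it equals $(\theta_{l-1}(s),\theta_l(s))$.
\item There are no strong links except at $l=l^*$. There they are $\cB_l^{B\setminus i}$ and
\[ (a_{l-1},a_l)+(1-s_i)(b^i_{l-1},b^i_l). \]
\end{itemize}
Thus the strong links belong to the half of the tree that $\theta(s)$ does not enter. The next lemma says that $\bar v(\theta(s))$ serves as a comparator for $\bar D_s$, although it depends only on the keys.

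\begin{lemma}\label{lem:visible}
For each $s$ and $\pi$, and a uniformly random frame $T$, up to a negligible error,
\[ \E_T\,\err_{\bar D_s}(W)-\xi\le\E_T\ip{\nabla F_{\bar D_s}(W)}{W-\bar v(\theta(s))}. \]
\end{lemma}
\begin{proof}
We couple $T$ with $D$. For $j\in B$, draw $c_j\in\F^{5N}$ as follows, using fresh randomness for each $j$. If $j<l^*$, let $c_j=C_{l^*}\gamma_j+\mathbf 1\{j=i\}e$ with $\gamma_j$ uniform in $\F^{3N}$. Otherwise let $c_j$ be uniform. Put $b^j_l=P_lc_j$, and choose the $a_l$ so that $\theta(s)=\theta$. Taking expectations in~\eqref{eq:pc} gives, up to a negligible error,
\begin{equation}\label{eq:start}
\E\,\err_D(W)-\xi\le\E\ip{\nabla F_D(W)}{W-v_D}.
\end{equation}

\emph{Step 1: replacing $D$ by $\bar D_s$.}
Fix an index $(l,t)$ and one of the two mixture components for $x$. The strong component with $t=0$ is the same in $D$ and $\bar D_s$. Any other component of $D$ imposes the equations
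\[ \ip x{P_{l-1}c}=(P_lc)[t]\qquad(c\in V), \]
where $V=\F^{5N}$ or $V=\ran C_l$. Let $S$ be the span of $e$ and the $c_j$ with $j<l$.

Except with probability $O(2^{-N})$, the equations with $c\in V\cap S$ are equivalent to those of the matching component of $\bar D_s$. For a weak component, $V\cap S=S$. For a strong component with $l\ne l^*$, the matrix $C_l$ is independent of $S$, so $V\cap S=\{0\}$ except with probability at most $2^{N+1}2^{-2N}$. For $l=l^*$, the space $V$ contains $c_i+e$ and the $c_j$ with $i<j<l$, and these span $V\cap S$ unless $e\in V$.

Condition on all the $c_j$, on all matrices other than $P_{l-1}$, and on the restriction of $P_{l-1}$ to $S$. This determines $T$, and hence $W$ and $\theta_r$. Let $A$ be the solution set of the equations from $V\cap S$. A basis of a complement of $V\cap S$ in $V$, of size $q$ say, is linearly independent modulo $S$. It therefore gives $q$ further equations with independent uniform coefficient vectors and fixed right sides.

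Two given distinct nonzero points of $A$ both satisfy these equations with probability $4^{-q}$. If $P_{l-1}$ is injective, the number of solutions is exactly $2^{-q}|A|\ge2^N$. Draw two samples from the component using the same $P_{l-1}$. The probability that $P_{l-1}$ is injective and the samples equal a given pair of distinct nonzero points is thus at most $|A|^{-2}$. Their law is consequently within total variation distance
\[ \Pr[P_{l-1}\text{ is not injective}\mid\text{conditioning}]+3\cdot2^{-N} \]
of the uniform law on $A\times A$. This bound has mean $O(2^{-N})$. Apply Lemma~\ref{lem:two} conditionally, with $\phi(x)$ equal to the gradient or to the zero-one loss at $W$, averaged over $(x',y)$. Averaging over components, we may replace $F_D$ and $\err_D$ in~\eqref{eq:start} by $F_{\bar D_s}$ and $\err_{\bar D_s}$ at negligible cost.

\emph{Step 2: replacing $v_D$ by $\bar v(\theta)$.}
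Draw two frames $T,T'$ independently given the matrices, using vectors $c_j$ and $c_j'$. The at most $2N$ vectors $\gamma_j,\gamma_j'$ are linearly independent except with probability $2^{-N}$. On that event the $c_j,c_j'$ are independent and uniform, since $C_{l^*}$ is uniform. So $e$ and all the $c_j,c'_j$ are linearly independent except with probability $O(2^{-N})$. They are also independent of the matrices $P_l$. When they are linearly independent, the vectors $P_lc_j$ and $P_lc'_j$ are independent and uniform given $\theta$.

Let $\nu_\theta$ be the uniform law on frames with $\theta(s)=\theta$. We have shown that, given $\theta$, the law of $(T,T')$ is within $O(2^{-N})$ of $\nu_\theta\otimes\nu_\theta$. Let $\phi(T)=\nabla F_{\bar D_s}(W)$. Since $v_D-\bar v(\theta)$ has mean zero given $\theta$,
\[ \E\ip{\phi(T)}{v_D-\bar v(\theta)}=\E\big\langle\E[\phi(T)\mid\text{matrices}]-\E_{\nu_\theta}\phi,\ v_D-\bar v(\theta)\big\rangle=O(\kappa2^{-N/2}) \]
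by Lemma~\ref{lem:two} and Cauchy--Schwarz. The inequality that remains involves only $T$, whose law is within $O(2^{-N})$ of uniform.
\end{proof}

\paragraph{Rewards.}
From now on the $\pi_j$ are independent, with density $1/(2k\pi(1-\pi))$ on $[\eta,1-\eta]$, where $\eta=1/(1+e^k)$. This prior and the identity~\eqref{eq:cov} below are borrowed from fingerprinting arguments in differential privacy~\cite{DSS15,PTU24}.

Write $f=f^0+yf^1$, where $f^0$ and $f^1$ do not depend on the label. For a set of links $\cL$, let
\[ \Phi_l(\cL;w)=\frac1{r(n+1)}\sum_{t=1}^n\E_{x\sim\nu_t(\cL)}\E_{x'}f^0(w;l,t,x,x'). \]
For $B'\subset[r]$ and a level $l\notin B'$, define the \emph{reward}
\[ \rho(B',l)=\frac1k\,\E\Big[\Phi_l(\cB^{B'}_l;W)-\Phi_l\big(\cB^{B'}_l\cup\{(a_{l-1},a_l)\};W\big)\Big]. \]
The expectation is over a uniform $B'$-frame and $\pi$. Put $\rho(B',0)=0$ and $\Sigma(B)=\sum_{j\in B}\rho(B\setminus j,j)$.

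\begin{lemma}\label{lem:reward}
There is a negligible $\mathcal E$ such that, for all $B$, $i$ and $l^*$ as above,
\[ \tfrac12-\xi-\mathcal E\le\tau\,\Sigma(B)-(1-\tau)\,\rho(B\setminus i,l^*). \]
\end{lemma}
\begin{proof}
We average Lemma~\ref{lem:visible} over $s\sim\pi$, and then over $\pi$.

\emph{Step 1: removing the label.}
Given $T$ and $\pi$, let $\mathrm{coll}$ be the probability that $\theta_r(s)=\theta_r(s')$ for independent $s,s'\sim\pi$. Since $\E[2\pi_j(1-\pi_j)]=(1-2\eta)/k\ge2/(3k)$, we have
\[ \E\,\mathrm{coll}\le(1-2/(3k))^N+2^{-n}\le2e^{-2k}. \]
Let $\phi$ be a function of $x'$ with $\|\phi\|\le L$ that does not depend on $s$. By Cauchy--Schwarz and Parseval, its Fourier coefficients satisfy $\E_s\|\hat\phi(\theta_r(s))\|\le L\sqrt{\mathrm{coll}}$.

In each component of $\bar D_s$, the law of $x$ depends on at most one bit of $s$, so it takes at most two values. For each of them, apply the bound to the average over $x$ of $\nabla f^1(W;\cdot)$, and with $L=1$ to the average over $x$ of $H_W$. This shows that $\E_s\err_{\bar D_s}(W)\ge\frac12-\sqrt{\mathrm{coll}}$, and that $f^1$ contributes at most $4\kappa\sqrt{\mathrm{coll}}$ to the inner product. Hence, up to a negligible error,
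\begin{equation}\label{eq:nolabel}
\tfrac12-\xi\le\E\big\langle\nabla\,\E_{\bar D_s}f^0(W),\ W-\bar v(\theta(s))\big\rangle.
\end{equation}

\emph{Step 2: integrating.}
Terms of $\E_{\bar D_s}f^0$ that do not depend on $s$ contribute zero to~\eqref{eq:nolabel}, by the definition of $W$. These include all terms with $t=0$. The remaining terms have the form $\tau\Psi^{s_j}$ or $(1-\tau)\Psi^{s_j}$, where for $\epsilon\in\{0,1\}$,
\begin{align*}
\text{weak, one for each }j\in B:&\quad\Psi^\epsilon=\Phi_j\big(\cB_j^{B\setminus j}\cup\{(a_{j-1},a_j+\epsilon b_j^j)\};\,\cdot\,\big),\\
\text{strong, with }j=i,\ l=l^*\ne0:&\quad\Psi^\epsilon=\Phi_l\big(\cB_l^{B\setminus i}\cup\{(a_{l-1},a_l)+(1-\epsilon)(b^i_{l-1},b^i_l)\};\,\cdot\,\big).
\end{align*}
Let $W^\epsilon$ be $W$ with $\pi_j$ set to $\epsilon$, so that $W=\pi_jW^1+(1-\pi_j)W^0$. Conditioning on $s_j$ gives
\begin{equation}\label{eq:cov}
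\E_s\ip{\nabla\Psi^{s_j}(W)}{W-\bar v(\theta(s))}=-\pi_j(1-\pi_j)\frac{\partial}{\partial\pi_j}\big[(\Psi^1-\Psi^0)(W)\big].
\end{equation}
Integrate over $\pi_j$. The density cancels the factor $\pi_j(1-\pi_j)$, and moving the endpoints to $0$ and $1$ costs $O(\kappa\eta)$. Up to a negligible error, the result is
\[ \frac1{2k}\big[(\Psi^1-\Psi^0)(W^0)+(\Psi^0-\Psi^1)(W^1)\big]. \]
The substitution $a_l\mapsto a_l+b_l^j$ for all $l\ge j$ preserves the law of the frame. It exchanges $W^0$ with $W^1$ and $\Psi^0$ with $\Psi^1$. So the last display has expectation $\frac1k\E[(\Psi^1-\Psi^0)(W^0)]$.

The point $W^0$ is the test point of the $(B\setminus j)$-frame obtained by deleting the vectors $b^j_l$, and it is independent of those vectors. We use the following fact. If $\alpha$ and the first components of $\cL$ are linearly independent, $\beta$ is uniform and $t\ge1$, then
\[ \E_\beta\,\nu_t(\cL\cup\{(\alpha,\beta)\})=\nu_t(\cL). \]
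For our links, linear independence fails with probability $O(2^{-N})$.

In a weak term, averaging over $b_j^j$ therefore removes the last link from $\Psi^1$, and the expectation is $\rho(B\setminus j,j)$. In the strong term, averaging over $b^i_{l^*}$ removes the last link from $\Psi^0$, and the expectation is $-\rho(B\setminus i,l^*)$. Both statements hold up to negligible errors. The weights of all the terms sum to at most $\tau N+1\le2$, so the total error is negligible.
\end{proof}

\paragraph{Geometric growth.}
Suppose $\frac12-\xi>\mathcal E$. Start from $B_0=\{k+1,\dots,r\}$, which has $N$ elements. Given $B_m\subset\{k+1-m,\dots,r\}$ with $m<k$, choose $l^*\in B_m$ with $\rho(B_m\setminus l^*,l^*)\ge\Sigma(B_m)/N$. Set
\[ B_{m+1}=(B_m\setminus l^*)\cup\{k-m\}. \]
Apply Lemma~\ref{lem:reward} to $B_{m+1}$, with $i=k-m$ and this $l^*$. It gives
\[ \Sigma(B_{m+1})\ge\frac{1-\tau}\tau\,\rho(B_m\setminus l^*,l^*)\ge3\,\Sigma(B_m). \]
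Since $|\rho|\le2\kappa$, we have $\tau\Sigma(B_k)\le\kappa$. Lemma~\ref{lem:reward} for $B_0$ with $l^*=0$ now gives
\[ \tfrac12-\xi-\mathcal E\le\tau\Sigma(B_0)\le3^{-k}\kappa. \]
In all cases $\frac12-\xi=O((1+\kappa)e^{-k})$, which is at most $2^{-k}(1+\kappa)$ for large $k$. \qed

\subsection{Proof of Theorem~\ref{thm:second}}
\begin{proof}[Proof of (a)]
Use the loss~\eqref{eq:productloss}, with $\sigma$, $\psi$ and $\eta$ as in Section~\ref{sec:product}. The derivative bounds follow from $|\sigma|\le1$, $|\sigma'|\le1$ and the $1/\eta$-Lipschitz continuity of $\sigma'$. Put
\[ u_{l,t}=(-1)^{\theta_l[t]}w_{l,t},\qquad q_0=1,\qquad q_l=\prod_{t=1}^n\frac{1+\sigma(u_{l,t})}2. \]
For $l\ge1$, let $\alpha\in\F^n$ have independent bits with $\E(-1)^{\alpha[t]}=\sigma(w_{l,t})$. Then $\Pi_l=\E[(-1)^{\ip x\alpha}\mathbf 1\{\alpha\ne0\}]$ and $q_l=\Pr[\alpha=\theta_l]$. Given the index $(l,t)$, the only nontrivial parity of $x$ with nonzero mean is that of $\theta_{l-1}$. So by~\eqref{eq:bias},
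\[ F_D(w)=\sum_{l,t}\psi(u_{l,t})-\sum_{l=1}^rq_{l-1}\sum_{t=1}^n(1+\sigma(u_{l,t})). \]
Let $v_D$ be the point where every $u_{l,t}=1+\eta$. Its norm is at most $2\sqrt{rn}$. Because $\sigma'(u)(1+\eta-u)\ge0$ for all $u$, differentiating the factors $q_{l-1}$ contributes a non-negative amount to the left side of~\eqref{eq:pc}. Hence
\[ \ip{\nabla F_D(w)}{w-v_D}\ge\sum_{l,t}\big(q_{l-1}\sigma'(u_{l,t})-\psi'(u_{l,t})\big)(1+\eta-u_{l,t}). \]
Each summand is at least $q_{l-1}(1-\sigma(u))-3\eta$, where $u=u_{l,t}$. For $u\le1-\eta$, its two factors are at least $q_{l-1}$ and $1-\sigma(u)$. For $|u-1|\le\eta$, it is at least $-2\eta$, while $1-\sigma(u)\le\eta$. For $u\ge1+\eta$, it is non-negative and $\sigma(u)=1$.

A union bound gives $\sum_t(1-\sigma(u_{l,t}))\ge2(1-q_l)$. Therefore
\[ \ip{\nabla F_D(w)}{w-v_D}+\xi\ge2\sum_lq_{l-1}(1-q_l)\ge2\sum_l(q_{l-1}-q_l)=2(1-q_r). \]
If $H_w$ is not the target, then some $u_{r,t}\le0$, and so $q_r\le\frac12$. Thus the right side is always at least $\err_D(w)$.
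\end{proof}

\begin{proof}[Proof of (b)]
Put $\kappa=LR$ and normalize $f(0;z)=0$. Draw $\theta_1,\dots,\theta_r$ independently and uniformly among nonzero vectors. Let $v=v_D$ and $v_l=\E[v\mid\theta_1,\dots,\theta_l]$. With $x,x'$ uniform and $y$ the true label, define
\[ U_{j,t}(w)=\E f(w;j,t,x,x',y),\qquad \mu_{j,t}(w)=\E\big[(-1)^{\theta_j[t]+\ip x{\theta_{j-1}}}f(w;j,t,x,x',y)\big]. \]
Then $F_D$ is the average of $U_{j,t}+\tau\mu_{j,t}$ over all indices, and $U_{j,t}+c\mu_{j,t}$ is convex whenever $|c|\le1$. Put
\[ M_j=\frac1{r(n+1)}\sum_{t=1}^n\mu_{j,t},\qquad M_{r+1}=0,\qquad \rho_j=-\E M_j(v). \]
For $0\le l<r$, the function $\Psi=F_D-\tau M_{l+1}+(1-\tau)M_{l+2}$ is therefore convex.

By Parseval, a function bounded in norm by $L$ has a Fourier coefficient of expected norm $O(L2^{-n/2})$ at an independent random key. Applying this at $\theta_r$ lets us replace $y$ by an independent random sign in all values and gradients at $v_l$. This costs $O(\kappa2^{-n/2})$ in values and $O(L2^{-n/2})$ in gradients. Likewise $\E\,\err_D(v_l)\ge\frac12-O(2^{-n/2})$.

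Applying the same fact at $\theta_{j-1}$ shows that $\mu_{j,t}(v_l)$ and $\nabla\mu_{j,t}(v_l)$ vanish, up to the same errors, for $j\ge l+2$. Finally, $\E M_{l+1}(v_l)=O(\kappa2^{-n/2})$, because the bits of $\theta_{l+1}$ have bias $O(2^{-n})$.

It follows that $\nabla\Psi(v_l)$ is a function of $\theta_1,\dots,\theta_l$, up to an error of expected norm $O(L2^{-n/2})$. By convexity,
\[ \E[\Psi(v)-\Psi(v_l)]\ge\E\ip{\nabla\Psi(v_l)}{v-v_l}\ge-O(\kappa2^{-n/2}). \]
Combining this with $F_D(v_l)-F_D(v)\ge\err_D(v_l)-\xi$ gives
\[ \tfrac12-\xi-\mathcal E\le\tau\rho_{l+1}-(1-\tau)\rho_{l+2},\qquad\mathcal E=O((1+\kappa)2^{-n/2}). \]
Suppose the left side is positive. The case $l=r-1$ shows that it is at most $\rho_r$. The other cases show that $3^{r-1}\rho_r\le\rho_1\le\kappa$. So $\frac12-\xi\le\mathcal E+3^{1-r}\kappa$, which proves (b).
\end{proof}

\section{Additional Related Work}
Implications among relaxations of convexity are usually studied for a fixed objective~\cite{KNS16}. Oracle lower bounds for quasar-convex and PL functions~\cite{HSS20,YFL23} concern the cost of minimizing a given function in such a class. Our results allow the objective to be replaced and keep only the data fixed.

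Abbe et al.~\cite{AKM21} showed that gradient methods can simulate any SQ algorithm from a designated initialization. Theorem~\ref{thm:main}(b) shows that no general simulation of this kind can produce a proxy convex risk with polynomial constants. Feldman, Kamath and Srebro~\cite{FKS26} ask how far gradient-based learning exceeds linear models in the distribution-free setting, and Barzilai~\cite{Bar26} gives a distribution-free separation between learned and fixed features.

Our problems combine several earlier ideas. Masking a parity with a key that is revealed elsewhere is due to Kasiviswanathan et al.~\cite{KLN11}, and iterating this is a form of pointer chasing~\cite{NW93}. Daniely and Malach~\cite{DM20} use input distributions that reveal a target parity. The Parseval estimates are the classical SQ argument for parities~\cite{Kea98,BFJ94}. Comparing rewards across distributions is in the spirit of cyclic monotonicity in mechanism design~\cite{Roc87}.

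\section{Conclusion}
As conditions for learning, convexity, proxy convexity and the proxy PL inequality are exponentially separated. In particular, some problems that GD learns efficiently have no proxy convex explanation of polynomial cost, whatever the architecture or loss.

The results have three limitations. The lower bound concerns proxy convexity on a ball, and it does not address inequalities assumed only along a training trajectory. The proxy PL loss has polynomially many parameters, but we do not claim that it can be evaluated in polynomial time. Finally, our problems use structured input distributions, and we have not determined whether the separations persist in distribution-free learning.

\end{document}
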